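\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\square$}

\begin{document}

\title{Smooth Calibration with One Period of Recall:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster and Hart (2018) showed that smooth calibration can be guaranteed by a
forecasting procedure that is deterministic, leaky, and stationary, has finite
recall, and uses a finite grid of forecasts. We give a short self-contained
proof of the whole theorem, whose only nonelementary ingredient is Brouwer's
fixed-point theorem. The forecaster keeps a rounded record of her errors; the
record takes finitely many values, and the estimate is a telescoping sum. The
proof also shows that a recall of \emph{one} period suffices.
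\end{abstract}

\tableofcontents

\section{Introduction}

How much must a forecaster remember? Suppose that she announces a probability
of rain every day, and is asked to be \emph{smoothly calibrated}: of the days
on which she said something close to $70\%$, about $70\%$ should turn out
rainy, and likewise at every other level. Foster and Hart (2018) proved that
she can achieve this without randomizing, even when the weather is chosen by an
opponent who has already heard the forecast. Furthermore, she needs only
finitely many different forecasts, and can select among them by applying a
fixed rule to the forecasts and the weather of the last $R$ days.

We give a simple proof of this theorem, with $R=1$. The forecaster keeps a
\emph{ledger}, that is, a vector that lists her accumulated error at each level
of the forecast. A familiar fixed-point argument provides a forecast whose
error, whatever the weather, does not point in the direction of the ledger. Now
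a step of length at most $1$ that does not point outward can leave a ball of
radius $r$ by only about $1/r$. A tiny rounding each day therefore keeps the
ledger forever in a \emph{fixed finite subset} of a large ball.

Everything follows from this. The ledger is bounded and the roundings are tiny,
so the average error is small. There are finitely many ledgers, so finitely
many forecasts are used. And since there is some slack in the choice of the
forecasts, different ledgers can be given different ones; yesterday's forecast
then reveals yesterday's ledger, and nothing older needs to be recalled.

Section \ref{s:model} states the result. Section \ref{s:weak} constructs the
procedure and bounds its weighted errors, and Section \ref{s:smooth} converts
this bound into smooth calibration. The Appendix, which the proof does not use,
describes a variant with a longer recall and a smaller grid.

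\subsection{Literature}

Calibration goes back to Dawid (1982) and Foster and Vohra (1998). The only
proof of the full theorem that we know of is the original one. It starts from a
regret bound for online linear regression, adds discounting, truncates the
discounted sums to a window, and feeds the resulting algorithm into a fixed
point. None of the regression theory, and none of the determinant and matrix
estimates that come with it, is needed here.

The closest later work is Foster and Hart (2021), where ``forecast hedging''
gives a much simpler proof that deterministic (and hence leaky) smoothly
calibrated procedures exist. Our fixed-point step is their ``outgoing fixed
point'' (Theorem 4 there), which is the variational inequality of Hartman and
Stampacchia (1966). Its use in forecasting goes back to the weak calibration of
Kakade and Foster (2004), who also work with continuous bins, and to the
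defensive forecasting of Vovk, Takemura, and Shafer (2005); see Perdomo and
Recht (2025) and Farina and Perdomo (2026) for recent treatments. The
underlying inner-product condition is that of Blackwell (1956).

Forecast hedging responds to all the errors made since the first period, and so
does not have finite recall. To reach the full theorem from it one would still
have to restart the procedure periodically, make the restarts recognizable
without a calendar, and move the forecasts to a grid (see Lehrer and Solan 2009
for approachability with bounded memory). Our simplification is that a single
device, the finite set of ledgers, replaces both these additions and the
estimate of the growth of the accumulated errors.

This device has its own antecedents. The update of the ledger is a rounded
projected gradient step (Zinkevich 2003; for the link to approachability see
Abernethy, Bartlett, and Hazan 2011), and the passage from bounded iterates to
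small average errors is the theme of Angelopoulos, Jordan, and Tibshirani
(2025). Storing a state in a slight perturbation of one's own action is an idea
from repeated games with rich action sets; see Barlo, Carmona, and Sabourian
(2009).

\section{Model and Result}\label{s:model}

The definitions are those of Foster and Hart (2018).

\subsection{Forecasting Procedures}

Forecasts belong to a nonempty compact convex set $C\subseteq\mathbb{R}^m$, and
actions to a set $A\subseteq C$; norms are Euclidean. In period $t=1,2,\ldots$
the forecaster picks $c_t\in C$ and her opponent picks $a_t\in A$, both knowing
all earlier choices. A \emph{deterministic procedure} specifies $c_t$ as a
function of $(c_1,a_1,\ldots,c_{t-1},a_{t-1})$. It is \emph{stationary with
recall} $R$ if, for a single function $\sigma:(C\times A)^R\to C$,
\[
c_t=\sigma(c_{t-R},a_{t-R},\ldots,c_{t-1},a_{t-1})
\]
for all $t>R$ and all histories. A $\delta$\emph{-grid} of a set is a finite
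subset that comes within distance $\delta$ of each of its points; a compact set
has a $\delta$-grid for every $\delta>0$.

\subsection{The Smoothed Score}

An $L$\emph{-Lipschitz smoothing function} is a map $\Lambda:C\times C\to[0,1]$
such that, for each $c\in C$, we have $\Lambda(c,c)=1$ and $\Lambda(\cdot,c)$
is $L$-Lipschitz. Its score at time $T$ is
\begin{equation}\label{eq:score}
K_T^\Lambda:=\frac1T\sum_{t=1}^T
\frac{\bigl\|\sum_{s=1}^T\Lambda(c_s,c_t)(a_s-c_s)\bigr\|}{W_t},
\quad\text{where}\quad W_t:=\sum_{s=1}^T\Lambda(c_s,c_t).
\end{equation}
The $t$-th term is the distance between the average action and the average
forecast, both taken with the weights $\Lambda(c_s,c_t)$.

A procedure is $(\varepsilon,L)$\emph{-smoothly calibrated} if, for some $T_0$,
it guarantees $K_T^\Lambda\le\varepsilon$ for all $T>T_0$, all $L$-Lipschitz
smoothing functions $\Lambda$, and all strategies of the opponent. It is
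\emph{leaky} if the guarantee remains valid when the opponent sees $c_t$ before
picking $a_t$.

\subsection{Result}

We prove Theorem 1 of Foster and Hart (2018), with ``finite recall'' sharpened
to ``recall $1$.''

\begin{theorem}\label{th:main}
Let $\varepsilon>0$ and $L<\infty$. Some $(\varepsilon,L)$-smoothly calibrated
procedure has all of the following properties:
\begin{itemize}
\item it is deterministic;
\item it is leaky;
\item it is stationary with recall $1$; and
\item its forecasts belong to a finite grid.
\end{itemize}
\end{theorem}

If $C$ is a single point then the score is always $0$. Otherwise, dividing $C$
by its diameter $\alpha$ merely replaces $(\varepsilon,L)$ by
$(\varepsilon/\alpha,\alpha L)$. We thus assume from now on that $C$ \emph{has
diameter} $1$, and, without loss of generality, that $\varepsilon\le1\le L$.
The next section takes care of the numerators in (\ref{eq:score}), and the one
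after it of the denominators.

\section{Weak Calibration}\label{s:weak}

The bound on the numerators is known as \emph{weak calibration}.

\begin{proposition}\label{p:weak}
For every $\eta>0$ there are a number $T_0$ and a deterministic procedure,
stationary with recall $1$ and using finitely many forecasts, such that
\begin{equation}\label{eq:weak}
\Bigl\|\sum_{t=1}^T w(c_t)(a_t-c_t)\Bigr\|\le\eta T
\end{equation}
for all sequences of actions, all $T\ge T_0$, and all $L$-Lipschitz
$w:C\to[0,1]$.
\end{proposition}

We split each error among finitely many bins, attach a forecast to each ledger,
say how the ledger is updated, and add up.

\bigskip

\begin{proof}
\emph{(i) Bins and ledgers.} Let $y_1,\ldots,y_N$ be a $\delta$-grid of $C$,
where $\delta:=\eta/(4L)$, and put
\[
q_i(c):=\max\{2\delta-\|c-y_i\|,0\},\qquad
p_i(c):=\frac{q_i(c)}{\sum_j q_j(c)}.
\]
The denominator is at least $\delta$, so the $p_i$ are continuous on $C$; they
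are nonnegative and add up to $1$. For $c,a\in C$ let
\[
z(c,a):=\bigl(p_i(c)(a-c)\bigr)_{i=1,\ldots,N}\in(\mathbb{R}^m)^N.
\]
Then $z$ is uniformly continuous and $\|z(c,a)\|\le\|a-c\|\le1$. Put
$r:=8\sqrt N/\eta$, and let $V$, the set of \emph{ledgers}, be a $(1/r)$-grid
of the ball $\{v\in(\mathbb{R}^m)^N:\|v\|\le r\}$.

\emph{(ii) A forecast for each ledger.} We claim that there is a
\emph{one-to-one} map $\varphi:V\to C$ such that
\begin{equation}\label{eq:hedge}
v\cdot z(\varphi(v),a)\le\tfrac12\qquad\text{for all }v\in V\text{ and }a\in C.
\end{equation}
Given $v=(v^1,\ldots,v^N)$, put $f(c):=\sum_i p_i(c)v^i$. Let $\pi(x)$ be the
point of $C$ nearest to $x$; the map $\pi$ is continuous, and
$(x-\pi(x))\cdot(a-\pi(x))\le0$ for all $a\in C$. By Brouwer's theorem, the
continuous map $c\mapsto\pi(c+f(c))$ of the compact convex set $C$ into itself
has a fixed point $c^*$. Taking $x=c^*+f(c^*)$ gives
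\begin{equation}\label{eq:fixed}
v\cdot z(c^*,a)=f(c^*)\cdot(a-c^*)\le0\qquad\text{for all }a\in C.
\end{equation}
By uniform continuity, every point of $C$ close enough to $c^*$ can serve as
$\varphi(v)$ in (\ref{eq:hedge}). There are infinitely many such points,
because $C$ is convex and is not a single point. Since $V$ is finite, the
$\varphi(v)$ can be chosen distinct.

\emph{(iii) The procedure.} For $v\in V$ and $a\in A$, (\ref{eq:hedge}) yields
\[
\|v+z(\varphi(v),a)\|^2\le r^2+1+1\le(r+1/r)^2.
\]
Thus $v+z(\varphi(v),a)$ is within $1/r$ of the ball, and so within $2/r$ of
some ledger; fix one and call it $g(v,a)$. Pick any $v_1\in V$, start with
$c_1:=\varphi(v_1)$, and continue with $c_{t+1}:=\sigma(c_t,a_t)$, where
\[
\sigma(\varphi(v),a):=\varphi(g(v,a)),
\]
and $\sigma(c,a):=c_1$ for $c\notin\varphi(V)$. This is well defined because
$\varphi$ is one-to-one. The procedure is deterministic and stationary with
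recall $1$, and its forecasts belong to the finite set $\varphi(V)$.

\emph{(iv) Adding up.} Take any sequence of actions, and write
$c_t=\varphi(v_t)$ and $z_t:=z(c_t,a_t)$. Since $v_{t+1}=g(v_t,a_t)$, the
vector $z_t$ is within $2/r$ of $v_{t+1}-v_t$. Therefore, for $T\ge T_0:=r^2$,
\begin{equation}\label{eq:sum}
\Bigl\|\sum_{t=1}^T z_t\Bigr\|\le\|v_{T+1}-v_1\|+\frac{2T}{r}
\le2r+\frac{2T}{r}\le\frac{4T}{r}.
\end{equation}
Let $w:C\to[0,1]$ be $L$-Lipschitz. As $p_i(c)>0$ only when
$\|c-y_i\|<2\delta$, the function $w$ differs from $\sum_i w(y_i)p_i$ by at
most $2L\delta=\eta/2$. Hence
\[
\Bigl\|\sum_{t=1}^T w(c_t)(a_t-c_t)\Bigr\|
\le\frac{\eta T}{2}+\sum_{i=1}^N\Bigl\|\sum_{t=1}^T p_i(c_t)(a_t-c_t)\Bigr\|
\le\frac{\eta T}{2}+\sqrt N\,\Bigl\|\sum_{t=1}^T z_t\Bigr\|,
\]
by the Cauchy--Schwarz inequality. By (\ref{eq:sum}) and the choice of $r$,
this is at most $\eta T$.
\end{proof}

\section{Smooth Calibration}\label{s:smooth}

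Some of the denominators $W_t$ may be much smaller than $T$, but the sum of
their reciprocals is bounded by a constant.\footnote{Covering arguments of this
kind are standard for kernel regression estimates; see Devroye and Wagner
(1980). This one takes the place of Lemma 11 in Foster and Hart (2018), which
uses cells of the same size and treats the crowded and the sparse ones
separately.}

\bigskip

\begin{proof}[Proof of Theorem \ref{th:main}]
Partition $C$ into finitely many cells, say $M$, each of diameter at most
$1/(2L)$, and take the procedure of Proposition \ref{p:weak} for
$\eta:=\varepsilon/(2M)$.

Let $T\ge T_0$, and let $\Lambda$ be an $L$-Lipschitz smoothing function. When
$c_s$ and $c_t$ share a cell, $\Lambda(c_s,c_t)\ge1-L\|c_s-c_t\|\ge1/2$. So if
the forecast falls in a given cell in $n\ge1$ of the first $T$ periods, then
$W_t\ge n/2$ in each of these periods, and together they contribute at most $2$
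to $\sum_t1/W_t$. Applying (\ref{eq:weak}) to each of the functions
$w=\Lambda(\cdot,c_t)$, we get
\[
K_T^\Lambda\le\frac1T\sum_{t=1}^T\frac{\eta T}{W_t}\le2M\eta=\varepsilon.
\]
This holds along every sequence of actions, however it is generated, and so the
procedure is leaky. Finally, its finitely many forecasts can be included in a
grid of any desired mesh.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} \emph{(a) Sizes.} By comparing volumes, a subset of
a $d$-dimensional ball of radius $b$ has a $\beta$-grid with at most
$(1+2b/\beta)^d$ points. We may therefore take
\[
M\le(1+8L)^m,\qquad N\le(1+2/\delta)^m,\qquad |V|\le(1+2r^2)^{mN}.
\]
Thus $T_0$ and the number of forecasts are bounded in terms of $\varepsilon$,
$L$, and $m$ (and, before the normalization, a bound on the diameter of $C$).
For fixed $m$ we have
$T_0=256M^2N/\varepsilon^2=\mathrm{O}(L^{m(m+3)}/\varepsilon^{m+2})$.

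\emph{(b) Prescribed grids.} Any sufficiently fine grid can be used. Indeed,
each $q_i$ is $1$-Lipschitz and $\sum_jq_j\ge\delta$, which gives
$\sum_i|p_i(c)-p_i(c')|\le(2N/\delta)\|c-c'\|$. Hence $z(\cdot,a)$ is Lipschitz
with constant $\ell:=1+2N/\delta$, and every point of $C$ within
$\rho:=1/(2r\ell)\le1/2$ of $c^*$ can serve as $\varphi(v)$. Since $C$ contains
a segment of length $1/2$ that starts at $c^*$, every $\rho/(3|V|)$-grid of $C$
contains at least $|V|$ such points.

\emph{(c) Recall versus precision.} As in Foster and Hart (2018), the window
contains the forecaster's own past forecasts, and this is what makes recall $1$
possible. The price is a fine grid: our bound on $|V|$ is exponential in $N$.
The variant in the Appendix does not encode a ledger in the forecasts, and for
fixed $m$ both its recall and the size of its grid are polynomial in $L$ and
$1/\varepsilon$.

\emph{(d) Nash dynamics.} The smooth calibrated learning of Foster and Hart
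(2018, Section 6) can be run with any deterministic smoothly calibrated
procedure. With ours, all that a player carries from one period to the next is
the last forecast and the last action combination.

\appendix

\section{Appendix: A Sliding Window}

Keep the function $z$ and the number $r$ of Section \ref{s:weak}, and the
constant $\ell$ of Remark (b). Fix an integer $R\ge1$ and a $1/(\ell R)$-grid
$D$ of $C$. Writing again $z_s:=z(c_s,a_s)$, put
\[
u_t:=\sum_{1\le s<t}\max\{R-(t-s),0\}\,z_s,
\]
and let $c_t$ be the first point $c$ of $D$, in some fixed order, that
minimizes $\max_{a\in C}u_t\cdot z(c,a)$. This procedure is deterministic and
stationary with recall $R$.

\begin{proposition}\label{p:window}
This procedure guarantees $\|\sum_{t=1}^Tz_t\|\le2T/\sqrt R$ for all sequences
of actions and all $T\ge R$.
\end{proposition}

For $R=\lceil r^2/4\rceil$ this gives the bound $4T/r$ of (\ref{eq:sum}), and
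smooth calibration follows exactly as before. The computation below is the one
behind the inequality of van der Corput (1931); the weights in $u_t$ are also
related to the averaging over restarts of Schneider and Vodrahalli (2024).

\bigskip

\begin{proof}
The argument for (\ref{eq:fixed}) applies to any vector $v$. Use it for
$v=u_t$, and replace $c^*$ by a nearest point of $D$, which moves $z$ by at
most $1/R$. Since $\|u_t\|\le R^2/2$, the choice of $c_t$ ensures that
$u_t\cdot z_t\le R/2$.

There are $T+R-1\le2T$ intervals $I$ of $R$ consecutive integers that meet
$\{1,\ldots,T\}$; let $S_I$ be the sum of the $z_t$ over
$t\in I\cap\{1,\ldots,T\}$. Each period lies in $R$ of these intervals, and
each pair of periods $s<t$ in $\max\{R-(t-s),0\}$ of them. Thus
$\sum_IS_I=R\sum_{t=1}^Tz_t$ and
\[
\sum_I\|S_I\|^2=R\sum_{t=1}^T\|z_t\|^2+2\sum_{t=1}^Tu_t\cdot z_t\le2RT.
\]
By the Cauchy--Schwarz inequality, $R^2\|\sum_{t=1}^Tz_t\|^2\le2T\cdot2RT$.
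\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}

\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}}

\item Abernethy, J., P. L. Bartlett, and E. Hazan (2011), ``Blackwell
Approachability and No-Regret Learning Are Equivalent,'' \emph{Proceedings of
the 24th Annual Conference on Learning Theory}, 27--46.

\item Angelopoulos, A. N., M. I. Jordan, and R. J. Tibshirani (2025),
``Gradient Equilibrium in Online Learning: Theory and Applications,''
arXiv:2501.08330.

\item Barlo, M., G. Carmona, and H. Sabourian (2009), ``Repeated Games with
One-Memory,'' \emph{Journal of Economic Theory} 144, 312--336.

\item Blackwell, D. (1956), ``An Analog of the Minimax Theorem for Vector
Payoffs,'' \emph{Pacific Journal of Mathematics} 6, 1--8.

\item Dawid, A. P. (1982), ``The Well-Calibrated Bayesian,'' \emph{Journal of
the American Statistical Association} 77, 605--613.

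\item Devroye, L. and T. J. Wagner (1980), ``Distribution-Free Consistency
Results in Nonparametric Discrimination and Regression Function Estimation,''
\emph{Annals of Statistics} 8, 231--239.

\item Farina, G. and J. C. Perdomo (2026), ``An Efficient Black-Box Reduction
from Online Learning to Multicalibration, and a New Route to $\Phi$-Regret
Minimization,'' arXiv:2604.19592.

\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts,
Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109,
271--293; arXiv:2210.07152.

\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,''
\emph{Journal of Political Economy} 129, 3447--3490; arXiv:2210.07169.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Hartman, P. and G. Stampacchia (1966), ``On Some Non-Linear Elliptic
Differential-Functional Equations,'' \emph{Acta Mathematica} 115, 271--310.

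\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and
Nash Equilibrium,'' \emph{Proceedings of the 17th Annual Conference on Learning
Theory}; also \emph{Journal of Computer and System Sciences} 74 (2008),
115--130.

\item Lehrer, E. and E. Solan (2009), ``Approachability with Bounded Memory,''
\emph{Games and Economic Behavior} 66, 995--1004.

\item Perdomo, J. C. and B. Recht (2025), ``In Defense of Defensive
Forecasting,'' arXiv:2506.11848.

\item Schneider, J. and K. Vodrahalli (2024), ``Online Learning with Bounded
Recall,'' \emph{Proceedings of the 41st International Conference on Machine
Learning}; arXiv:2205.14519.

\item van der Corput, J. G. (1931), ``Diophantische Ungleichungen. I. Zur
Gleichverteilung modulo Eins,'' \emph{Acta Mathematica} 56, 373--456.

\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,''
\emph{Proceedings of the 10th International Workshop on Artificial Intelligence
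and Statistics}, 365--372.

\item Zinkevich, M. (2003), ``Online Convex Programming and Generalized
Infinitesimal Gradient Ascent,'' \emph{Proceedings of the 20th International
Conference on Machine Learning}, 928--936.

\end{list}

\end{document}
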